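\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Wh}{\widehat W}

\begin{document}

\title{Exact Generalization Gains of Model Averaging in Distributed and Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $K$ nodes with identically distributed data each minimize a convex empirical risk, and that their models are averaged. We ask by what factor the expected generalization error is guaranteed to shrink relative to that of one node. For linear models with a Bregman loss, we determine this factor exactly for every loss and every $K$. The guarantee holds for all sample sizes, dimensions, and convex regularizers. The factor is $(2K-1)/K^2$ for least squares and is strictly larger for every nonquadratic loss. It has order $1/K$ if the divergence has bounded asymmetry, and otherwise it equals one for all $K$, as it does for the logistic and Poisson losses. We prove a second dichotomy for fixed data distributions, where the alternatives are $O(1/K)$ and arbitrarily slow decay. We also obtain per node information theoretic bounds with optimal constants, and the asymptotically optimal factor for smooth and strongly convex losses.
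\end{abstract}

\section{Introduction}
The generalization error of a learning algorithm measures how much its training loss understates its loss on new data. In distributed and federated learning, the final model is often an average of models trained at $K$ separate nodes. Each sample then influences only one of the $K$ terms, so the average should overfit less than its components. How much less depends on the loss.

For a single node, generalization error can be controlled by the mutual information between the data and the model \cite{russo,xu,bu}, and this approach was brought to networks in \cite{yagli}. Barnes, Dytso, and Poor \cite{bdp} obtained stronger bounds by first comparing the network with one of its nodes. Write $G_K$ for the expected generalization error of the average of $K$ local models. They proved that $G_K\le G_1$ when the nodes minimize a convex empirical risk, and that $G_K=G_1/K$ for location models with a Bregman loss. For linear models with a Bregman loss, they obtained $G_K\le G_1/K$ under an additional hypothesis \cite[Assumption 3]{bdp}. They checked the hypothesis numerically for least squares and left open when it is true.

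Later work has given rate-distortion and conditional mutual information bounds for one or several rounds \cite{sef22,sef24,kavian,wang}. The closest result to ours is due to Gholami and Seferoglu \cite{gholami}. For smooth and strongly convex losses with condition number $\kappa$, their comparison yields $G_K=O(\sqrt\kappa/K)\,G_1$. This does not cover unregularized linear models, whose losses are flat in most directions. A separate literature studies the excess risk of averaging \cite{zdw,ssz}, which includes a bias that $G_K$ does not measure.

In this work, we ask for the smallest constant $\rho_K$ such that $G_K\le\rho_KG_1$ for every data distribution. For linear models with Bregman loss $D_F$, we show that
\[
\rho_K=1-\inf_{a\ne b}\frac{D_F\big(b+\frac1K(a-b),\,a\big)}{D_F(b,a)}\;.
\]
This is larger than $1/K$ for every $F$, so the hypothesis of \cite{bdp} fails for some distribution whatever the loss. The order $1/K$ survives exactly when $D_F(a,b)/D_F(b,a)$ is bounded. For all other $F$, the bound $G_K\le G_1$ cannot be improved for any $K$. We then treat fixed distributions, strongly convex losses, and inexact local training. For least squares, we give a necessary and sufficient condition for the hypothesis and confirm it in the setting simulated in \cite{bdp}. Throughout, the nodes share one data distribution and one local algorithm.

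\subsection{Technical Preliminaries}
Given a loss $\ell$, a distribution $\pi$, and a sample $S=(Z_1,\ldots,Z_n)\sim\pi^n$, the population and empirical risks are
\[
L(w)=\E_\pi[\ell(w,Z)],\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i)\;.
\]
A model $W$ trained on $S$ has expected generalization error $\E[L(W)-L_S(W)]$. We will use the following known bound.

\begin{thm}[Theorem 2 in \cite{bu}]\label{thm:bu}
Let $\tilde\ell=\ell(W,Z)$ with $Z\sim\pi$ independent of $W$. Suppose that $\log\E e^{-\lambda(\tilde\ell-\E\tilde\ell)}\le\psi(\lambda)$ for $0\le\lambda<\lambda_0\le\infty$, where $\psi$ is convex and $\psi(0)=\psi'(0)=0$. Then
\[
\E[L(W)-L_S(W)]\le\frac1n\sum_{i=1}^n\psi^{*-1}(I(W;Z_i))\;,
\]
where $\psi^{*-1}(y)=\inf_{0<\lambda<\lambda_0}(y+\psi(\lambda))/\lambda$. If $\tilde\ell$ is $R^2$-sub-Gaussian, this gives the bound $\sqrt{2R^2I(W;S)/n}$.
\end{thm}

Throughout, $F:\R^m\to\R$ is strictly convex and continuously differentiable, and
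\[
D_F(b,a)=F(b)-F(a)-\langle\nabla F(a),b-a\rangle\;.
\]
For $a\ne b$, we call
\[
f_{a,b}(r)=D_F(a+r(b-a),a)
\]
the \emph{profile} of the pair. It is convex, vanishes at $0$, and increases on $[0,\infty)$. Since $f_{a,b}'(1)=D_F(b,a)+D_F(a,b)$,
\begin{equation}\label{eq:p}
p:=\sup_{a\ne b}\frac{f_{a,b}'(1)}{f_{a,b}(1)}=1+\sup_{a\ne b}\frac{D_F(a,b)}{D_F(b,a)}\in[2,\infty]\;.
\end{equation}
The number $1/(p-1)$ is the symmetry coefficient of \cite{bbt}. If $p<\infty$, applying \eqref{eq:p} along a ray gives $rf_{a,b}'(r)\le pf_{a,b}(r)$, so
\begin{equation}\label{eq:growth}
r\mapsto f_{a,b}(r)/r^p\ \text{ is nonincreasing on }(0,\infty)\;.
\end{equation}
Such links between asymmetry and doubling conditions are known in convex analysis; see \cite{km}.

\section{Distributed Learning and Model Averaging}
There are $K\ge2$ nodes with independent datasets $S_k\sim\pi^n$. Node $k$ computes $W_k\in\R^d$, and the final model is $\Wh=\frac1K\sum_kW_k$. We study
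\[
G_K=\E\Big[L(\Wh)-\frac1K\sum_{k=1}^KL_{S_k}(\Wh)\Big]\;,
\]
and compare it with $G_1=\E[L(W_1)-L_{S_1}(W_1)]$.

\begin{ass}\label{ass:erm}
Each $\ell(\cdot,z)$ is convex and differentiable, and
\[
W_k\in\argmin_w\;L_{S_k}(w)+\Omega(w)\;,
\]
where $\Omega:\R^d\to\R\cup\{\infty\}$ is a fixed proper convex function. All nodes break ties by the same measurable rule. The loss of $W_1$ is integrable on each training sample and on an independent sample.
\end{ass}

This includes plain empirical risk minimization, ridge and lasso penalties, convex constraints, and minimum norm interpolation.

We apply the replacement argument of \cite{ssss} to a whole node. Add an independent node $0$, and set
\[
t=\frac1K,\qquad s=1-t,\qquad U=\frac1{K-1}\sum_{k=2}^KW_k\;.
\]
Then $\Wh=sU+tW_1$, while $\Wh'=sU+tW_0$ has the same law and is independent of $S_1$. By symmetry among the nodes,
\begin{equation}\label{eq:ghost}
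G_K=\E[L_{S_1}(\Wh')-L_{S_1}(\Wh)]\;.
\end{equation}
Let $g_k=\nabla L_{S_k}(W_k)$, and define the nonnegative convex function
\[
q(w)=L_{S_1}(w)-L_{S_1}(W_1)-\langle g_1,w-W_1\rangle\;.
\]
Let $Q_j$ be the expectation of $q$ at an average of $j$ independent local models that are independent of $S_1$.

\begin{lem}[Decomposition]\label{lem:dec}
Under Assumption \ref{ass:erm}, we have $\infty>Q_1\ge Q_2\ge\cdots\ge0$. There is a $c\ge0$, not depending on $K$, such that
\[
G_1=Q_1+c,\qquad G_K=Q_K-\E q(\Wh)+tc\;.
\]
\end{lem}
\begin{proof}
Optimality gives $-g_k\in\partial\Omega(W_k)$. Monotonicity of $\partial\Omega$ then gives $\langle g_1-g_0,W_0-W_1\rangle\ge0$. The integrable variable
\[
L_{S_1}(W_0)-L_{S_1}(W_1)+L_{S_0}(W_1)-L_{S_0}(W_0)
\]
is the sum of this inner product, $q(W_0)$, and the counterpart of $q(W_0)$ with the two nodes exchanged. All three are nonnegative, so $q(W_0)$ is integrable, and hence so is $\langle g_1,W_0-W_1\rangle$. Put
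\[
c=\E\langle g_1,W_0-W_1\rangle=\tfrac12\E\langle g_1-g_0,W_0-W_1\rangle\ge0\;.
\]
The formulas follow from \eqref{eq:ghost} and $\Wh'-\Wh=t(W_0-W_1)$, with all terms integrable by convexity of $q$. Finally, an average of $j+1$ vectors is the mean of its leave-one-out averages, so Jensen's inequality gives the standard fact $Q_{j+1}\le Q_j$.
\end{proof}

The term $c$ is divided by exactly $K$, by the linearity that underlies the location model identity of \cite{bdp}. Dropping $\E q(\Wh)$ from the lemma recovers $G_K\le G_1$. To do better, we must show that the average fits node 1's data almost as poorly as a model trained without that node.

\subsection{Exact Bounds}
Consider samples $z=(x,y)$ with $x\in\R^{m\times d}$ and $y\in\R^m$, and the loss
\begin{equation}\label{eq:loss}
\ell(w,(x,y))=D_F(xw,y)\;.
\end{equation}
The linear models of \cite{bdp} have $m=1$. Fix a closed convex set $\U\subseteq\R^m$ containing $0$ and at least one other point. We say that \emph{predictions lie in} $\U$ if, almost surely, $xw\in\U$ for all $w$ with $\Omega(w)<\infty$. Unless stated otherwise, $\U=\R^m$. Define
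\begin{equation}\label{eq:rho}
\rho_K=1-\inf_{a,b\in\U,\ a\ne b}\frac{f_{a,b}(1-1/K)}{f_{a,b}(1)}\;.
\end{equation}

\begin{thm}[Linear Models with Bregman Loss]\label{thm:main}
For the loss \eqref{eq:loss} with predictions in $\U$, Assumption \ref{ass:erm} implies
\[
G_K\le\rho_KG_1\;.
\]
For every $F$, $\U$, $K$, and $n$, no smaller constant is valid. This remains so when $d=m$, $\pi$ has two atoms, $\Omega$ only imposes $w\in\U$, and all local minimizers are unique.
\end{thm}
\begin{proof}
The loss differs from $F(xw)$ by an affine function of $w$. If $x_1,\ldots,x_n$ are the features at node 1, it follows that
\begin{equation}\label{eq:q}
q(w)=\frac1n\sum_{i=1}^nD_F(x_iw,x_iW_1)\;.
\end{equation}
Now $\Wh=W_1+s(U-W_1)$. Applying \eqref{eq:rho} to each pair $a=x_iW_1$, $b=x_iU$ gives $q(\Wh)\ge(1-\rho_K)q(U)$. Hence
\begin{equation}\label{eq:key}
\E q(\Wh)\ge(1-\rho_K)Q_{K-1}\ge(1-\rho_K)Q_K\;.
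\end{equation}
Convexity gives $f_{a,b}(s)\le sf_{a,b}(1)$, so $\rho_K\ge t$. By Lemma \ref{lem:dec},
\[
G_K\le\rho_KQ_K+tc\le\rho_K(Q_1+c)=\rho_KG_1\;.
\]

For the converse, fix distinct $a,b\in\U$ and write $f=f_{a,b}$. Let $\eta,\epsilon\in(0,1)$. A sample is \emph{heavy}, $(x,y)=(I_m,a)$, with probability $\eta$, and is \emph{light}, $(x,y)=(\epsilon I_m,\epsilon b)$, otherwise. Predictions lie in $\U$ because $0\in\U$. Every empirical risk is strictly convex and coercive, so it has a unique minimizer in $\U$.

A node with only light samples returns $b$. For any other node, comparing its output $w$ with $a$ shows that
\[
D_F(w,a)\le nD_F(\epsilon a,\epsilon b)\;.
\]
Thus $w\to a$ as $\epsilon\to0$. The loss of a light sample tends to zero uniformly on bounded sets, so only heavy samples contribute in the limit. With $N_j\sim\mathrm{Bin}(j,1-(1-\eta)^n)$, we get
\begin{align*}
G_K&\to\eta\big(\E f(1-tN_K)-\E f(s-tN_{K-1})\big)\;,\\
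G_1&\to\eta(1-\eta)^nf(1)\;.
\end{align*}
As $\eta\to0$, the ratio of these limits tends to $1-f(s)/f(1)$. Taking the supremum over $a,b$ completes the proof.
\end{proof}

The upper bound also holds if an arbitrary data-dependent affine function of $w$ is added to the loss, since \eqref{eq:q} is unchanged. When $\Omega=0$ and $\rho_K<1$, we have $g_1=0$, and \eqref{eq:key} gives a bound involving training losses alone:
\[
G_K\le\frac{\rho_K}{1-\rho_K}\,\E[L_{S_1}(\Wh)-L_{S_1}(W_1)]\;.
\]

\begin{cor}[Dichotomy]\label{cor:dich}
Let $\U=\R^m$, and let $p$ be as in \eqref{eq:p}.
\begin{itemize}
\item[(i)] If $p<\infty$, then $K\rho_K\to p$ and
\[
\frac p{p+K-1}\le\rho_K\le1-\Big(1-\frac1K\Big)^p\le\frac pK\;.
\]
\item[(ii)] If $p=\infty$, then $\rho_K=1$ for every $K$.
\item[(iii)] For every $K\ge2$, we have $\rho_K\ge(2K-1)/K^2$, with equality if and only if $F$ is quadratic.
\end{itemize}
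\end{cor}
\begin{proof}
The upper bound in (i) follows from \eqref{eq:growth}. For any profile $f$, the function $r\mapsto f(r/s)$ is also a profile, and $f(1/s)\ge f(1)+f'(1)/(K-1)$. Therefore
\[
1-\rho_K\le\frac{f(1)}{f(1/s)}\le\Big(1+\frac{f'(1)}{(K-1)f(1)}\Big)^{-1}.
\]
Optimizing over $f$ proves (ii) and the lower bound in (i). The two bounds in (i) give the limit.

For (iii), a quadratic $F$ has $f(r)=r^2f(1)$, so $\rho_K=1-s^2=(2K-1)/K^2$. Conversely, suppose that $\rho_K\le1-s^2$. Then
\[
D_F(a+su,a)\ge s^2D_F(a+u,a)\quad\text{for all }a,u\;.
\]
The same inequality holds for the convolution $\tilde F$ of $F$ with any smooth, compactly supported probability density. In the Taylor expansion at $u=0$ the quadratic terms cancel, leaving
\[
(s^3-s^2)\nabla^3\tilde F(a)[u,u,u]\ge-O(\|u\|^4)\;.
\]
Using both signs of $u$ shows that $\nabla^3\tilde F=0$. Thus $F$ is a pointwise limit of quadratic polynomials and is itself quadratic.
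\end{proof}

For example, $F(u)=u^4$ has symmetry coefficient $2-\sqrt3$ \cite{bbt}, so $K\rho_K\to3+\sqrt3$. The functions $F(u)=\log(1+e^u)$ and $F(u)=e^u$ give the logistic and Poisson losses with response $F'(y)$. For both, $D_F(0,a)$ stays bounded while $D_F(a,0)\to\infty$ as $a\to-\infty$. Hence $\rho_K=1$.

Bounding the predictions restores a gain for these two losses. If $\U=[-\Lambda,\Lambda]$ with $\Lambda\ge2$, then
\begin{equation}\label{eq:logistic}
1-4e^{-\Lambda/K}\le\rho_K\le\frac{2(1+\Lambda)}K\;.
\end{equation}
For the lower bound, the pair $a=-\Lambda$, $b=0$ has $f(s)\le e^{-t\Lambda}$ and $f(1)\ge\log2-(1+\Lambda)e^{-\Lambda}\ge1/4$. For the upper bound, both functions satisfy the self-concordance condition $|F'''|\le F''$ of \cite{bach}. With $u=b-a$, the formula
\[
f(r)=r^2u^2\int_0^1(1-v)F''(a+vru)\,dv
\]
then gives $f(s)\ge s^2e^{-2t\Lambda}f(1)$. So the number of nodes needed to halve the error is of order $\Lambda$, although $F''$ varies by a factor exponential in $\Lambda$. The upper bound covers binary and integer responses by the remark after Theorem \ref{thm:main}. The extremal examples use fractional responses.

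We can now remove the additional hypothesis from the information theoretic bound of \cite[Theorem 4(i)]{bdp} for risk minimizers.

\begin{cor}[Per Node Information Bound]\label{cor:info}
In the setting of Theorem \ref{thm:main}, suppose that $W_1$ satisfies the tail condition of Theorem \ref{thm:bu}. Writing $S_1=(Z_1,\ldots,Z_n)$,
\[
G_K\le\frac{\rho_K}n\sum_{i=1}^n\psi^{*-1}(I(W_1;Z_i))\;.
\]
No constant smaller than $\rho_K$ is valid for all $n$.
\end{cor}
\begin{proof}
The bound combines Theorems \ref{thm:bu} and \ref{thm:main}. For sharpness, take $n=1$ in the two-atom example. The training loss is zero, so $G_1=\E\tilde\ell$. Choose $\psi(\lambda)=\log\E e^{-\lambda(\tilde\ell-\E\tilde\ell)}$ and $\lambda_0=\infty$. Since $\tilde\ell\ge0$, we have $\psi(\lambda)\le\lambda G_1$. The mutual information is finite, so $\psi^{*-1}(I(W_1;Z_1))\le G_1$.
\end{proof}

\subsection{Fixed Data Distributions}
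The extremal distributions in Theorem \ref{thm:main} depend on $K$. One might hope that every fixed problem eventually attains the rate $1/K$. This is decided by a weaker symmetry condition, namely that for some $C<\infty$,
\begin{equation}\label{eq:coarse}
D_F(a,b)\le C\big(1+D_F(b,a)\big)\quad\text{for all }a,b\;.
\end{equation}
The computation above shows that the logistic and Poisson losses violate \eqref{eq:coarse}. We first extract suitable profiles from any such violation, using a point selection argument in the style of Hofer's lemma \cite{hofer}.

\begin{lem}\label{lem:select}
Suppose that \eqref{eq:coarse} fails for every $C$. Given $D>0$ and $0<2\theta\le\tau\le1/2$, there is a profile $f$ with
\[
f(1)\ge D,\quad f(1-\tau)\le\frac{f(1)}8,\quad f(1+\theta)\le10f(1)\;.
\]
\end{lem}
\begin{proof}
There are profiles $f_0$ with $f_0'(1)/(1+f_0(1))$ arbitrarily large. The profile $f(r)=f_0(r/(1-\tau))$ has $f(1-\tau)=f_0(1)$ and $f(1)\ge\tau f_0'(1)$. So the first two conditions can be met.

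Suppose the third fails. Put $\sigma=1+\theta-\theta/\tau>0$, and let $A$ be the tangent line at $r=0$ of $r\mapsto f(\sigma+r\theta/\tau)$. Then
\[
\tilde f(r)=f(\sigma+r\theta/\tau)-A(r)
\]
is a profile. We have $A\ge0$ on $[0,\infty)$ and $A(1-\tau)\le f(1)$, so $A(1)\le2f(1)$. It follows that $\tilde f(1)>8f(1)$ and $\tilde f(1-\tau)\le f(1)$. Hence $\tilde f$ again satisfies the first two conditions.

This replacement moves $b$ by $\theta\|b-a\|$ and multiplies $\|b-a\|$ by $\theta/\tau\le1/2$. Under repetition the pairs remain bounded, while $D_F(b,a)$ grows by a factor of at least 8 each time. By continuity of $D_F$, the process must stop.
\end{proof}

\begin{thm}[Fixed Distributions]\label{thm:fixed}
Consider the loss \eqref{eq:loss} under Assumption \ref{ass:erm}.
\begin{itemize}
\item[(i)] For every fixed problem, $G_K\to0$.
\item[(ii)] If \eqref{eq:coarse} holds, then $G_K\le(C+1)(G_1+1)/K$.
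\item[(iii)] If \eqref{eq:coarse} fails for every $C$, then for each sequence $\epsilon_K\to0$ there is one problem, with $n=1$ and $d=2$, such that $G_K\ge\epsilon_K$ for infinitely many $K$.
\end{itemize}
\end{thm}
\begin{proof}
For (i), condition on $S_1$. Each function $D_F(\cdot,x_iW_1)$ grows at least linearly, so $Q_1<\infty$ makes $x_iW_0$ conditionally integrable. By the strong law, $x_i\Wh$ and $x_i\Wh'$ have the same limit, and so $q(\Wh')-q(\Wh)\to0$ almost surely. Both terms are uniformly integrable, since convexity bounds them by averages of the identically distributed variables $q(W_k)$, $k\ne1$. Lemma \ref{lem:dec} now gives $G_K\to0$.

For (ii), convexity, \eqref{eq:q}, and \eqref{eq:coarse} give
\begin{align*}
q(U)-q(\Wh)&\le t\langle\nabla q(U),U-W_1\rangle\\
&\le t\big((C+1)q(U)+C\big)\;.
\end{align*}
Take expectations, and use Lemma \ref{lem:dec} with $Q_K\le\E q(U)\le Q_1$.

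For (iii), let $\Omega$ restrict the model to $(1,w)$ with $w\ge1$, and break ties by minimum norm. We construct sample types $j=0,1,\ldots$ with probabilities $\eta_j$, losses $\ell_j(w)$, and local minimizers $M_j$. Type 0 is $(x,y)=(0,0)$, so $\ell_0=0$ and $M_0=1$. Put $K_0=1$.

At stage $j\ge1$, choose $K_j>K_{j-1}$ so large that $\epsilon_{K_j}\le2^{-j}/8$ and
\begin{equation}\label{eq:unif}
|\ell_i(w)-\ell_i(w')|\le2^{-j}/8
\end{equation}
whenever $i<j$, $w,w'\in[0,M_{j-1}]$, and $|w-w'|\le M_{j-1}/K_j$. Set
\[
M_j=8K_jM_{j-1},\qquad\Gamma_j=1+\max_{i<j}\max_{[0,M_j]}\ell_i\;.
\]
Apply Lemma \ref{lem:select} with $\tau=1/(2K_j)$, $\theta=1/(8K_j-1)$, and $D=16K_j\Gamma_j$. Call the resulting pair $(a_j,b_j)$, and put $D_j=D_F(b_j,a_j)$. Type $j$ has label $a_j$ and the feature matrix defined by
\[
x\,(1,w)^\top=a_j+\frac{M_j-w}{M_j-M_{j-1}}\,(b_j-a_j)\;.
\]
Its loss vanishes exactly at $M_j$. Since $M_j/(M_j-M_{j-1})=1+\theta$ and $(1-1/K_j)(1+\theta)\le1-\tau$, the lemma gives
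\begin{equation}\label{eq:three}
\begin{aligned}
\ell_j&\ge D_j&&\text{on }[0,M_{j-1}],\\
\ell_j&\le10D_j&&\text{on }[0,M_j],\\
\ell_j&\le D_j/8&&\text{on }[M_j/K_j,M_j].
\end{aligned}
\end{equation}
Let $\eta_j=2^{-j}/D_j$, so that
\begin{equation}\label{eq:tail}
\sum_{l\ge j}K_l\Gamma_l\eta_l\le2^{-j}/8\;,
\end{equation}
and give type 0 the remaining probability. A node's training loss is zero. Its expected test loss is at most $\sum_{i\ge1}\eta_i(10D_i+\sum_{l>i}\eta_l\Gamma_l)\le11$. Thus Assumption \ref{ass:erm} holds.

Now take $K=K_j$, and identify models with their second coordinates. By \eqref{eq:ghost},
\[
G_K=\sum_i\eta_i\,\E[\ell_i(sU+tW_0)-\ell_i(sU+tM_i)]\;.
\]
Let $J$ be the largest type at nodes $0,2,\ldots,K$. For $l\ge j$, we have $\Pr(J=l)\le K_l\eta_l$. We bound the contributions as follows.
\begin{itemize}
\item When $i<j$ and $J<j$, the differences contribute at least $-2^{-j}/8$ in total, by \eqref{eq:unif}.
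\item When $J\ge j$ and $J>i$, the subtracted loss is at most $\Gamma_J$. These losses total at most $2^{-j}/8$, by \eqref{eq:tail}.
\item When $i\ge j$ and $J\le i$, the subtracted loss is at most $D_i/8$, by \eqref{eq:three}. These losses total at most $2^{-j}/4$.
\item When $i=j$ and $J<j$, the first loss is at least $D_j$. It contributes at least $2^{-j}\Pr(J<j)\ge\frac782^{-j}$.
\end{itemize}
All remaining terms are nonnegative. Therefore $G_{K_j}\ge\frac382^{-j}\ge\epsilon_{K_j}$.
\end{proof}

\subsection{General Models and Losses}
We next drop the linear structure. Call a loss \emph{$\kappa$-conditioned} if, after a common rescaling, every $\ell(\cdot,z)$ is 1-strongly convex with a $\kappa$-Lipschitz gradient. For $\nu\ge0$, let $r_K(\nu)$ be the unique $r\in[t,1)$ satisfying
\begin{equation}\label{eq:root}
\frac{2r(r-t)}{1-r}=\nu t^2\;.
\end{equation}

\begin{thm}[Smooth and Strongly Convex Loss]\label{thm:kappa}
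Let $\rho_K(\kappa)$ be the smallest constant such that $G_K\le\rho_K(\kappa)G_1$ for all $\kappa$-conditioned problems satisfying Assumption \ref{ass:erm}, over all $n$ and $d$. Then
\[
r_K(\kappa-1)\le\rho_K(\kappa)\le\sqrt{\frac K{K-1}}\;r_K(\kappa-1)\;.
\]
In particular, $K\rho_K(\kappa)\to(1+\sqrt{2\kappa-1})/2$.
\end{thm}
\begin{proof}
Put $\nu=\kappa-1$ and write $q(w)=\frac12\|w-W_1\|^2+h(w)$. The function $h$ is convex, has minimum zero, and has a $\nu$-Lipschitz gradient. Let $v=\E\|W_1-\E W_1\|^2$, which is finite because $Q_1$ is. The quadratic part contributes $v(1+1/j)/2$ to $Q_j$ and $sv/2$ to $\E q(\Wh)$. By Lemma \ref{lem:dec},
\begin{equation}\label{eq:split}
\begin{aligned}
G_1&=v+c+\E h(W_0)\;,\\
G_K&=t(v+c)+\E[h(\Wh')-h(\Wh)]\;.
\end{aligned}
\end{equation}
Since $\|\nabla h\|^2\le2\nu h$, the function $\sqrt h$ is $\sqrt{\nu/2}$-Lipschitz. Thus
\[
\sqrt{h(U)}\le\sqrt{h(\Wh)}+t\sqrt{\nu/2}\,\|U-W_1\|\;.
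\]
For $r\in(0,1)$, the Cauchy--Schwarz inequality turns this into
\[
h(U)-h(\Wh)\le rh(U)+\frac{(1-r)\nu t^2}{2r}\|U-W_1\|^2\;.
\]
We have $\E\|U-W_1\|^2=v/s$. With $r=r_K(\nu/s)$, the last term therefore has expectation $(r-t)v$. Jensen's inequality gives $\E h(\Wh')\le\E h(U)\le\E h(W_0)$, and \eqref{eq:split} yields $G_K\le rG_1$. The left side of \eqref{eq:root} divided by $r^2$ is increasing, so $r_K(\nu/s)\le r_K(\nu)/\sqrt s$.

For the lower bound, take $n=d=1$, $\Omega=0$, and $r=r_K(\nu)$. With probability $1-\eta$, let the loss be $(w-1)^2/2$. With probability $\eta$, let it be $w^2/2+h_0(w)$, where
\[
h_0(w)=\tfrac\nu2\,(w-1+t/r)_+^2\;.
\]
The two minimizers are 1 and 0, so $v=\eta(1-\eta)$. By \eqref{eq:split}, as $\eta\to0$,
\[
\frac{G_K}{G_1}\to\frac{t+h_0(1)-h_0(s)}{1+h_0(1)}\;.
\]
Here $h_0(1)=\nu t^2/(2r^2)$ and $h_0(s)=(1-r)^2h_0(1)$, so the limit equals $r$ by \eqref{eq:root}. Finally, $Kr_K(\nu)$ tends to the solution $u\ge1$ of $2u(u-1)=\nu$.
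\end{proof}

For $\Omega=0$, the bound of \cite{gholami} has the form $\kappa G_1/K^2+(2/K)\sqrt{\kappa G_1\E q(\Wh)}$. Together with $\E q(\Wh)\le G_1$, it gives the leading constant $2\sqrt\kappa$. Theorem \ref{thm:kappa} supplies the optimal constant. It also shows that the order $\sqrt\kappa/K$ is attained even with identically distributed nodes.

\subsection{Privacy and Communication Constraints}
A private or quantized model is generally not an exact minimizer, and then no multiple of $G_1$ alone can bound $G_K$. For example, take squared loss with $n=d=1$, $y=0$, $x\sim\mathrm{Bernoulli}(1/4)$, and $W=1-2x$. Then $G_1=0$ and $G_K=3st/8$. The comparison is restored by including the local optimization error.

\begin{thm}[Inexact Local Training]\label{thm:inexact}
Consider the loss \eqref{eq:loss} with $p<\infty$. Let the nodes run independent copies of any randomized algorithm whose training loss, test loss, and penalty $\Omega(W_1)$ are integrable. Suppose that $L_{S_1}+\Omega$ attains its minimum, and that its value at $W_1$ exceeds the minimum by $\delta<\infty$ in expectation. Then
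\[
G_K\le\frac{p^2}K\,(G_1+4\delta)\;.
\]
\end{thm}
\begin{proof}
Fix $a$ and put $\phi(u)=D_F(a+u,a)$. We first show that
\begin{equation}\label{eq:young}
\langle\nabla\phi(u),u-v\rangle\le p^2\phi(u)+3p^2\phi(v)\;.
\end{equation}
The point $a$ lies between $a-v/p$ and $a+v$. Using convexity along this line, then \eqref{eq:growth}, and then \eqref{eq:p},
\begin{align*}
\phi(-v/p)&\le D_F(a-v/p,a+v)\\
&\le(1+1/p)^pD_F(a,a+v)\le3p\,\phi(v)\;.
\end{align*}
Also $\langle\nabla\phi(u),u\rangle\le p\phi(u)$. By convexity,
\begin{align*}
\langle\nabla\phi(u),-v/p\rangle&\le\phi(-v/p)-\phi(u)+\langle\nabla\phi(u),u\rangle\\
&\le3p\,\phi(v)+(p-1)\phi(u)\;.
\end{align*}
Multiplying by $p$ and adding $\langle\nabla\phi(u),u\rangle$ proves \eqref{eq:young}.

Now define $g_1$ and $q$ at an exact minimizer $W^*$ in place of $W_1$, and put
\[
e(w)=\Omega(w)-\Omega(W^*)+\langle g_1,w-W^*\rangle\ge0\;.
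\]
The sum $q+e$ is the optimality gap at node 1. Since $\E\Omega(W_0)=\E\Omega(W_1)$,
\[
\delta=\E(q+e)(W_1),\qquad G_1+\delta=\E(q+e)(W_0)\;,
\]
and $\E\langle g_1,W_0-W_1\rangle=\E[e(W_0)-e(W_1)]$. Applying \eqref{eq:ghost}, Jensen's inequality, and \eqref{eq:young} to each term of $q$,
\begin{align*}
G_K&\le\E[q(U)-q(\Wh)]+t\,\E e(W_0)\\
&\le t\,\E\langle\nabla q(U),U-W_1\rangle+t\,\E e(W_0)\\
&\le tp^2\big(\E q(W_0)+3\delta\big)+t\,\E e(W_0)\;.
\end{align*}
The last expression is at most $tp^2(G_1+4\delta)$.
\end{proof}

An output with at most $2^B$ values has $I(W_1;S_1)\le B\log2$. An output whose likelihood ratio between any two local datasets is at most $e^\varepsilon$ has $I(W_1;S_1)\le\varepsilon$. Theorem \ref{thm:bu} therefore gives the following.

\begin{cor}[Privacy or Communication Constraints]
In Theorem \ref{thm:inexact}, suppose that the test loss of $W_1$ is $R^2$-sub-Gaussian. Then
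\[
G_K\le\frac{p^2}K\bigg(\sqrt{\frac{2R^2I_0}n}+4\delta\bigg)\;,
\]
where $I_0=B\log2$ for $B$-bit models and $I_0=\varepsilon$ for $\varepsilon$-locally private models.
\end{cor}

\section{Iterative Algorithms}
Because the regularizer in Theorem \ref{thm:main} is arbitrary, it can carry information from earlier rounds. Suppose that in round $j$, node $k$ receives a fresh batch $S_k^j\sim\pi^n$ and returns a minimizer $W_k^j$ of $L_{S_k^j}+\Omega_j$. The convex function $\Omega_j$ is common to all nodes and is determined by the past. The global model $W^j$ is the average of the $W_k^j$. Choosing $\Omega_j(w)$ proportional to $\|w-W^{j-1}\|^2$ gives the proximal updates of \cite{fedprox}.

Following \cite{bdp}, we evaluate each global model on the data of its own round:
\[
\overline\Delta=\frac1T\sum_{j=1}^T\Big(L(W^j)-\frac1K\sum_{k=1}^KL_{S_k^j}(W^j)\Big)\;.
\]
This quantity differs from the end-to-end error of $W^T$, for which we refer to \cite{sef24}.

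\begin{cor}
Consider the loss \eqref{eq:loss} with predictions in $\U$. Suppose that each round satisfies Assumption \ref{ass:erm} given the past, and that each $W_1^j$ has integrable training loss and $R^2$-sub-Gaussian test loss. Then
\[
\E\overline\Delta\le\frac{\rho_K}T\sum_{j=1}^T\sqrt{\frac{2R^2I(W_1^j;S_1^j)}n}\;.
\]
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} to round $j$ conditionally on the past. Then take expectations and apply Theorem \ref{thm:bu} to $(W_1^j,S_1^j)$.
\end{proof}

\section{Linear Regression}
For squared loss $(\langle x,w\rangle-y)^2$, the dependence on $K$ can be computed in closed form. Let $\widehat\Sigma=\frac1n\sum_ix_ix_i^\top$ at node 1, and suppose that $\Sigma=\E\widehat\Sigma$ and $\bar w=\E W_1$ exist. Define
\begin{align*}
\alpha&=\E[(W_1-\bar w)^\top\widehat\Sigma\,(W_1-\bar w)]\;,\\
\beta&=\E[(W_1-\bar w)^\top\Sigma\,(W_1-\bar w)]\;.
\end{align*}
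These measure the fluctuation of the local predictions on training inputs and on fresh inputs, respectively.

\begin{thm}[Penalized Least Squares]\label{thm:ls}
Under Assumption \ref{ass:erm}, with $c\ge0$ as in Lemma \ref{lem:dec}, for all $K\ge1$,
\[
G_K=\frac{2K-1}{K^2}\,\alpha+\frac1K\,c+\frac1{K^2}\,\beta\;.
\]
Hence $G_1/K^2\le G_K\le(2K-1)G_1/K^2$. For $K\ge2$, we have $G_K\le G_1/K$ if and only if $\alpha\le\beta$.
\end{thm}
\begin{proof}
Here $q(w)=(w-W_1)^\top\widehat\Sigma(w-W_1)$. A bias-variance decomposition given $S_1$ shows that $Q_j=\alpha+\beta/j$. Moreover, $\E q(\Wh)=s^2Q_{K-1}=s^2\alpha+st\beta$. Substituting into Lemma \ref{lem:dec} gives the formula, and it follows that $G_K-tG_1=st(\alpha-\beta)$.
\end{proof}

Assumption 3 of \cite{bdp} requires the contribution of $F(\langle x,w\rangle)$ to the generalization error to shrink by the factor $1/K$. The rest of the loss is affine in $w$, and its contribution shrinks by exactly that factor. For a local rule that is symmetric in its samples, the assumption is thus equivalent to $G_K\le G_1/K$. For least squares, it holds precisely when $\alpha\le\beta$.

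Consider ordinary least squares with $\E[y|x]=\langle x,w^\star\rangle$ and $\mathrm{Var}(y|x)=\sigma^2$, and suppose that $\widehat\Sigma^{-1}$ exists and is integrable. Given the inputs, $W_1$ has mean $w^\star$ and covariance $\sigma^2\widehat\Sigma^{-1}/n$. So
\[
\alpha=\frac{\sigma^2d}n\le\frac{\sigma^2}n\,\mathrm{tr}\big(\Sigma\,\E\widehat\Sigma^{-1}\big)=\beta
\]
by convexity of matrix inversion. This is the familiar excess variance of random design regression \cite{rosset}, and it shows that the assumption holds for every such input distribution. Standard Gaussian inputs give $\beta=\sigma^2d/(n-d-1)$. In particular, the experiment of \cite{bdp}, which has $n=10$ and $d=\sigma=1$, estimates the curve
\[
G_K=\frac1{5K}+\frac1{40K^2}\;.
\]
With $n=d+2$ and $d\to\infty$, the ratio $G_K/G_1$ tends to the lower endpoint $1/K^2$.

A change in the noise reverses the conclusion. Let $d=1$, $n\ge3$, and $y=xw^\star+|x|^\gamma\xi$, where $x$ and $\xi$ are independent standard Gaussians and $\gamma\ge0$. Put $V=\sum_ix_i^2\sim\chi_n^2$. The conditional variance of $W_1$ is $V^{-2}\sum_i|x_i|^{2+2\gamma}$. This equals $V^{\gamma-1}$ times a function of the direction of $(x_1,\ldots,x_n)$, which is independent of $V$. Consequently,
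\[
\frac\alpha\beta=\frac{\E V^\gamma}{n\,\E V^{\gamma-1}}=\frac{n+2\gamma-2}n\;.
\]
The assumption holds exactly when $\gamma\le1$. As $\gamma\to\infty$, the ratio $G_K/G_1$ tends to $(2K-1)/K^2$, so the worst case of Theorem \ref{thm:main} is approached even with Gaussian inputs.

\end{document}
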